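# Exactly unbiased and efficient cardinality estimation for HyperLogLog sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an estimator for unmodified HyperLogLog sketches that depends only on the register values. For unbounded registers it is exactly unbiased at every cardinality and for every even number $m\ge4$ of registers. For bounded registers its relative bias is at most $(2/3)^m$ for all cardinalities up to the number of possible hash values. Its variance reaches the Cramér–Rao bound as $m\to\infty$, uniformly over the same range. The estimate is nonnegative, never decreases under insertions, and takes one table lookup per possible register value. We also show that, if base 2 is replaced by an arbitrary base, an unbiased estimator exists for some number of registers if and only if the base is algebraic.

## 1 Introduction

The HyperLogLog sketch [1] summarizes a set in $m$ small registers, from which the cardinality $n$ can be recovered with a relative error of about $1.04/\sqrt m$. Sketches of different sets can be merged. The original estimator is biased for small and large $n$, which was first remedied with empirical corrections [2]. In between, its bias oscillates with $\log_2 n$ and does not vanish as $m$ grows.

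Ertl [3] gave two estimators that cover the whole range without empirical data. His improved raw estimator retains an oscillating relative bias of about $10^{-5}$. His maximum likelihood estimator is justified by the limit $m\to\infty$. Both are derived for a Poisson distributed cardinality, and their approximate unbiasedness for fixed $n$ is supported by simulations. Lang [4] measured a relative bias of about $1/m$ for a close relative of the maximum likelihood estimator, and a first-order correction is given in [5]. Pettie and Wang computed the Cramér–Rao bound $1.07475/m$ for the relative variance at large $n$ [6] and found a simple estimator that comes close to it [7]. More recently, Bushnell [8] blended linear counting estimates from several register levels, and Gerin [9] proved non-asymptotic tail bounds for the original estimator.

As far as we know, exact unbiasedness has always required a different or augmented data structure. The historic inverse probability estimator [10, 11] keeps an extra counter that does not survive merging. Adaptive sampling [12] and $k$-minimum values [13] store hash values. The estimators of [7] can be normalized to be unbiased in a model with register offsets, Poisson insertions, and register values unbounded in both directions.

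We show that the standard sketch suffices, and that unbiasedness asymptotically costs no variance. Let the registers take values in $\{0,\dots,q+1\}$, and let $T$ be the number of distinct insertions after which all of them are saturated. Our estimator satisfies

$$\mathbb E_n\hat n=\mathbb E\min(n,T),\qquad \operatorname{Var}_n\hat n=\frac{n(n-1)}m\,v\!\left(\frac nm\right)\left(1+O\!\left(\frac{\log^{3/2}m}{\sqrt m}\right)\right).$$

The first identity holds for all $n$ and reads $\mathbb E_n\hat n=n$ if $q=\infty$. The second holds uniformly for $1\le n\le m2^q$, where $v$ is the Cramér–Rao constant defined in (5). Neither involves a Poisson approximation. For $m=4096$ and $q=20$, the main configuration in [3], the relative bias is below $10^{-721}$ for all $n\le2^{32}$.

### 1.1 Outline

Section 2 describes the statistical model. In Section 3 we derive the estimator and compute its expectation. Section 4 determines its variance and compares it with all other unbiased estimators. Section 5 treats other bases. Sections 6 and 7 list open problems and conclude. The technical estimates are proved in the appendices.

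## 2 HyperLogLog data structure

Unless stated otherwise, $m=2d\ge4$ is even and $q\in\{1,2,\dots\}\cup\{\infty\}$. The integers $0\le k\le q$ are called *levels*. For $q=\infty$, terms that refer to the top level are dropped and conditions such as $n\le m2^q$ are void. All constants hidden in $O(\cdot)$ and $\lesssim$ are absolute.

### 2.1 Distribution of register values

We assume an ideal hash function. The registers $K_1,\dots,K_m$ start at zero. Each distinct element independently chooses a uniform register and a value in $\{1,\dots,q+1\}$ that exceeds level $k$ with probability $2^{-k}$. A register keeps the largest value it has received. Let $C_k$ be the number of registers equal to $k$, and put

$$Z_k:=C_0+\dots+C_k,\qquad \theta_k:=\frac1{m2^k}.$$

After $n$ distinct insertions, every set $S$ of registers satisfies

$$P_n(K_i\le k\text{ for all }i\in S)=(1-|S|\theta_k)^n.\tag{1}$$

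The events $K_i\le k$ say that disjoint bins are empty. Indicators of such events are negatively associated, and so are their complements [14]. Hence the probability that several of them all equal 1 is at most the product of the individual probabilities, and their sums obey the Chernoff bounds of the independent case. In particular, such a sum $M$ with mean $\mu$ satisfies

$$\operatorname{Var}M\le\mu,\quad \mathbb E(M-\mu)^4\lesssim(1+\mu)^2,\quad P(M\le\mu/2)\le e^{-\mu/8},\quad P(M\ge r)\le\frac{\mu^r}{r!}.\tag{2}$$

### 2.2 Poisson model and Fisher information

If the cardinality is Poisson distributed with mean $\lambda=mx$, the registers are independent with

$$P(K\le k)=z_k:=e^{-u_k},\qquad u_k:=x2^{-k}.$$

The score $s(k):=\partial_x\log P(K=k)$ is given by $s(0)=-1$, by $s(k)=2^{-k}\big(\frac{z_k}{1-z_k}-1\big)$ for $1\le k\le q$, and by $s(q+1)=2^{-q}\frac{z_q}{1-z_q}$. It satisfies $|s|\le1+1/x$. Its increments are $s(k+1)-s(k)=2^{-k}g_k$ with

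$$g_0=\frac1{2(1-\sqrt{z_0})},\qquad g_k=\frac{1+2\sqrt{z_k}}{2(1+\sqrt{z_k})}\quad(0<k<q),\qquad g_q=1.\tag{3}$$

Summation by parts gives the Fisher information of one register,

$$I(x)=\sum_ks(k)\,\partial_xP(K=k)=\sum_{k=0}^q\omega_k(x),\qquad\omega_k:=4^{-k}z_kg_k.\tag{4}$$

The Cramér–Rao bound for estimating $\lambda$ is $m/I(x)$. Removing the variance $\lambda$ of the cardinality itself leaves $\lambda^2v(x)/m$, where

$$v(x):=\frac1{x^2I(x)}-\frac1x.\tag{5}$$

For $1\ll x\ll2^q$ we have $v(x)\approx1.07475$ up to tiny oscillations [6, 7]. The following properties are proved in Appendix A.

**Lemma 1.** *We have $v(x)\ge\frac12$ for all $x>0$, and $v(x)=\frac12+O(x)$ for $x\le1$. For $x\le2^{q+1}$ we have $1/I(x)\lesssim x(1+x)$ and $v(x)\lesssim1$.*

## 3 Unbiased cardinality estimation

### 3.1 Two registers

The mechanism is already visible for $m=2$ and $q=\infty$. Let $n\ge1$ and $t_k:=2^k(1-(1-2^{-k})^n)$. By (1), $2^kP_n(K_1>k,K_2>k)=t_{k+1}-t_k$. Since $t_0=1$ and $t_k\to n$,

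$$\mathbb E_n\,2^{\min(K_1,K_2)}=1+\sum_{k\ge0}(t_{k+1}-t_k)=n.\tag{6}$$

The same sum counts the $n-1$ branching nodes of a Patricia trie [15]. It telescopes because two registers at level $k$ behave exactly like one register at level $k-1$. We now combine this cancellation with statistically optimal weights.

### 3.2 Derivation of the estimator

Each level is a linear counting bitmap [16] with $Z_k$ zeros. A new element lowers $Z_k$ by one with probability $\theta_kZ_k$. Adding $\beta/(\theta_kZ_k)$ to a counter whenever this happens therefore gives an expected increment $\beta$, as in [10, 11]. If the weight $\beta$ depends only on $k$ and $Z_k$, the accumulated amount is a function of the final $Z_k$, and the counter need not be stored. The task is to find such weights whose expectations add up to exactly one for every $n$.

Levels are also blended in [8], with different weights and without this exactness. We aim at the weights $\omega_k/I$ given by the score increments, as is classical for efficient linear combinations of order statistics [17]. We express their partial sums as functions of $z=z_k$. For $0\le k<q$ let

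$$W_k(z):=\frac{\omega_0(x)+\dots+\omega_k(x)}{I(x)}\bigg|_{x=-2^k\log z}\quad(0<z<1),\qquad W_k(0):=0,\quad W_k(1):=1,\tag{7}$$

and let $W_{-1}\equiv0$ and $W_q\equiv1$. Since $z_{k-1}=z_k^2$, we have $\omega_k/I=W_k(z_k)-W_{k-1}(z_k^2)$. The next lemma is also proved in Appendix A.

**Lemma 2.** *Each $W_k$ is nondecreasing, and $W_{k-1}\le W_k$. If $x\le2^q$ and $\kappa_k:=(u_k+2^{-k})(1+u_k)$, then for all $t\in[0,1]$*

$$|W_k(t)-W_k(z_k)|\lesssim\kappa_k|t-z_k|+|t-z_k|^2.$$

It remains to replace $z_k$ and $z_k^2$ by observable quantities. Arrange the registers in $d$ fixed ordered pairs. Given a set of marked registers, let $U$ count the pairs whose first member is marked, and let $U'$ count the pairs with both members marked. Put

$$X:=\min\Big(1,\frac U{d-1}\Big),\qquad Y:=\min\Big(1,\frac{U'}{d-1}\Big).$$

The denominator $d-1$ keeps one or two very large registers from dominating the variance. We write $X_k,Y_k$ if the marked set is $\{i:K_i\le k\}$.

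**Lemma 3.** *For every $n$ and $1\le k\le q$, the variables $Y_k$ and $X_{k-1}$ have the same distribution.*

*Proof.* Take any $r$ pairs. By (1), all their members are at most $k$ with probability $(1-2r\theta_k)^n$. All their first members are at most $k-1$ with probability $(1-r\theta_{k-1})^n$, which is the same number. By inclusion–exclusion, these probabilities determine the joint distribution of the $d$ indicators. ∎

Let $\langle\cdot\rangle_j$ denote the average over all marked sets of size $j$. We define

$$\beta_k(j):=\big\langle W_k(X)-W_{k-1}(Y)\big\rangle_j,\qquad1\le j\le m.\tag{8}$$

The new estimator is

$$\hat n:=\sum_{k=0}^qF_k(Z_k),\qquad F_k(j):=m2^k\sum_{i=j+1}^m\frac{\beta_k(i)}i.\tag{9}$$

Since $F_k(m)=0$, only levels below the largest register value contribute.

### 3.3 Estimation algorithm

The averages in (8) are explicit finite sums, because for a uniformly chosen marked set of size $j$

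$$P(U=i)=\frac{\binom di\binom d{j-i}}{\binom mj},\qquad P(U'=i)=\frac{\binom di\binom{d-i}{j-2i}2^{j-2i}}{\binom mj}.$$

For finite $q$, the $(q+1)(m+1)$ values $F_k(j)$ can therefore be tabulated once with $O(qm(m+q))$ operations on real numbers. An estimate then takes $q+1$ lookups, as shown in Algorithm 1.

**Algorithm 1.** Unbiased estimation from the multiplicities $C_0,\dots,C_{q+1}$.

```
procedure BuildTables(m, q)
    for k ← 0, …, q
        F[k][m] ← 0
        for j ← m, …, 1
            F[k][j−1] ← F[k][j] + m · 2^k · β_k(j) / j      ▷ see (8)

function Estimate(C)
    Z ← 0, e ← 0
    for k ← 0, …, q
        Z ← Z + C_k
        e ← e + F[k][Z]
    return e
```

### 3.4 Expectation of the estimate

Recall that $T$ is the first $n$ at which $Z_q=0$, with $T=\infty$ if $q=\infty$.

**Theorem 1.** *The estimator $\hat n$ is nonnegative and nondecreasing in every register, and it equals $n$ for $n\le1$. For every $n\ge0$,*

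$$\mathbb E_n\hat n=\mathbb E\min(n,T).$$

*In particular, $\mathbb E_n\hat n=n$ if $q=\infty$. If $q$ is finite and $1\le n\le m2^q$, then*

$$0\le1-\frac{\mathbb E_n\hat n}n\le\min\Big(\frac23,\frac n{m2^q}\Big)^m.$$

*Proof.* Since $Y\le X$, Lemma 2 gives $0\le\beta_k\le1$. This implies nonnegativity and monotonicity. Moreover, $\beta_0(m)=1$ and $\beta_k(m)=0$ for $k\ge1$, so $\hat n=n$ for $n\le1$.

By the construction of $F_k$,

$$\mathbb E_{n+1}F_k(Z_k)-\mathbb E_nF_k(Z_k)=\mathbb E_n[\beta_k(Z_k);Z_k>0].$$

Given $Z_k=j$, the set $\{i:K_i\le k\}$ is uniform among the sets of size $j$. On the event $Z_k=0$, the difference $W_k(X_k)-W_{k-1}(Y_k)$ equals 0 if $k<q$ and 1 if $k=q$. By Lemma 3, the right-hand side is therefore

$$\mathbb E_nW_k(X_k)-\mathbb E_nW_{k-1}(X_{k-1})-[k=q]\,P_n(Z_q=0),$$

where the second term is zero for $k=0$.

For finite $q$, the sum over all levels telescopes to $P_n(Z_q>0)=P(T>n)$. For $q=\infty$, the sum up to level $l$ is $\mathbb E_nW_l(X_l)$. This tends to 1, because almost surely $X_l=1$ for all large $l$. Summing over the insertions, with monotone convergence in $l$ if $q=\infty$, gives

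$$\mathbb E_n\hat n=\sum_{t=0}^{n-1}P(T>t)=\mathbb E\min(n,T).$$

The relative bias is thus at most $P(T\le n)$ in size. By negative association, $P(T\le n)\le(1-(1-\theta_q)^n)^m$. The expression in the outer parentheses is at most $n\theta_q$. It is also at most $1-(7/8)^8<2/3$, since $\theta_q\le1/8$ and $n\theta_q\le1$. ∎

For finite $q$ every real-valued estimator is bounded, so none is unbiased for all $n$. The historic inverse probability estimator stops growing at time $T$ and has the same expectation $\mathbb E\min(n,T)$.

As an example, take $m=4$ and $q=\infty$. Then $(F_0(j))_{j=0}^4=(6,4,\frac73,1,0)$, and $(F_k(j))_{j=0}^4=2^k(3,1,0,0,0)$ for $k\ge1$. Three elements occupy one, two, or three registers with probabilities $\frac1{16},\frac9{16},\frac6{16}$, and indeed

$$\mathbb E_3\hat n=\frac1{16}+\frac9{16}\cdot\frac73+\frac6{16}\Big(4+\sum_{k\ge1}2^k8^{-k}\Big)=3.$$

## 4 Estimation error

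### 4.1 Linearization

Let $x=n/m$ for fixed cardinality and $x=\lambda/m$ in the Poisson model. We compare $\hat n$ with the normalized score at the true $x$,

$$L:=\frac1I\sum_{i=1}^m\big(s(K_i)-s(0)\big)=\sum_{k=0}^q2^k\psi_k\,(m-Z_k),\qquad\psi_k:=\frac{\omega_k}{z_kI}.\tag{10}$$

Since $g_0\le\frac12+\frac1x$ and $g_k\le1$ for $k\ge1$, Lemma 1 gives, for $x\le2^q$,

$$\psi_0\lesssim(1+x)^2,\qquad\psi_k\lesssim4^{-k}x(1+x)\quad(k\ge1).\tag{11}$$

In particular, $\psi_k\lesssim\kappa_k$ at every level. Appendices B and C prove the following two estimates.

**Lemma 4.** *For fixed $1\le n\le m2^q$, and in the Poisson model with $1\le\lambda\le m2^q$, we have $\operatorname{Var}(\hat n-L)\lesssim x^2\log^3m$.*

**Lemma 5.** *For fixed $1\le n\le m2^q$ we have $\operatorname{Var}_nL=\frac{n(n-1)}mv(x)+O(x^2)$.*

### 4.2 Variance for fixed cardinality

**Theorem 2.** *Uniformly in $q$ and in $1\le n\le m2^q$,*

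$$\operatorname{Var}_n\hat n=\frac{n(n-1)}m\,v\!\left(\frac nm\right)\left(1+O\!\left(\frac{\log^{3/2}m}{\sqrt m}\right)\right).$$

*Proof.* Both sides vanish for $n=1$. Let $n\ge2$. Lemmas 1 and 5 give $\operatorname{Var}_nL\lesssim mx^2$. By Lemma 4 and the Cauchy–Schwarz inequality,

$$\operatorname{Var}_n\hat n=\operatorname{Var}_nL+O(x^2\sqrt m\log^{3/2}m).$$

Now apply Lemma 5 and use $\frac{n(n-1)}mv(x)\ge mx^2/4$. ∎

### 4.3 Comparison with other estimators

The matching lower bound holds after averaging over the cardinalities near any given $\lambda$. For an estimator $f$, that is, any real function of the registers, let

$$V_\lambda(f):=\sum_{n\ge0}e^{-\lambda}\frac{\lambda^n}{n!}\operatorname{Var}_nf.$$

**Theorem 3.** *Let $1\le\lambda\le m2^q$, and let $\mathbb E_nf=\mathbb E_n\hat n$ for all $n$. Then*

$$V_\lambda(\hat n)\le V_\lambda(f)+O\!\left(\frac{\lambda^2\log^3m}{m^2}\right).$$

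*If $q=\infty$, so that $f$ is an arbitrary unbiased estimator, then*

$$V_\lambda(f)\ge\frac{\lambda^2}m\,v\!\left(\frac\lambda m\right),\qquad V_\lambda(\hat n)=\frac{\lambda^2}m\,v\!\left(\frac\lambda m\right)\left(1+O\!\left(\frac{\log^3m}m\right)\right).$$

*Proof.* Assume $V_\lambda(f)<\infty$ and work in the Poisson model with cardinality $N$. Then $\operatorname{Var}f=V_\lambda(f)+\operatorname{Var}(\mathbb E_Nf)$ and $\operatorname{Var}L=m/I$. The score is bounded, locally uniformly in $x$. We may therefore differentiate under the expectation, which gives $\operatorname{Cov}(f,L)=\partial_x\mathbb Ef/I$. Hence

$$V_\lambda(f)=\operatorname{Var}(f-L)+\frac{2\,\partial_x\mathbb Ef-m}I-\operatorname{Var}(\mathbb E_Nf).$$

The last two terms are the same for $f$ and $\hat n$. For $q=\infty$ they amount to $m/I-\lambda=\lambda^2v(x)/m$. The first term is nonnegative, and for $\hat n$ it is $O(x^2\log^3m)$ by Lemma 4. Together with $v\ge\frac12$, this proves all claims. ∎

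## 5 Sketches with other bases

Variants of HyperLogLog use values that exceed $k$ with probability $b^{-k}$ for some $b>1$ [6, 18]. Lemma 3 rests on the relation $2\cdot2^{-k}=2^{-(k-1)}$. It turns out that some integer relation of this kind is necessary. In this section $q=\infty$, $m\ge1$ is arbitrary, and $r:=1/b$.

**Theorem 4.** *There are a number of registers $m$ and an estimator $f$ with $\mathbb E_n|f|<\infty$ and $\mathbb E_nf=n$ for all $n\ge0$ if and only if $b$ is algebraic.*

*Proof of sufficiency.* Let $G(k):=\sum_{0\le j<k}b^j$, which is zero for $k\le0$. For a nonempty list $\alpha$ of at most $m$ nonnegative integers put

$$H_\alpha:=\sum_ir^{\alpha_i}G(K_i)-G\big(\max_i(K_i-\alpha_i)\big),\qquad a:=\sum_ir^{\alpha_i}.$$

Replace each $K_i$ by $\min(K_i,l+\alpha_i)$. The result is nonnegative for $l=0$. From $l$ to $l+1$ it grows by $b^l(\#\{i:K_i-\alpha_i>l\}-1)_+$. Its expectation in the Poisson model is

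$$\sum_ir^{\alpha_i}S_{l+\alpha_i}(x)-S_l(ax),\qquad S_l(x):=\sum_{0\le j<l}b^j(1-e^{-xr^j}).$$

The terms of $S_l(x)$ converge geometrically to $x$. Monotone convergence gives

$$\mathbb EH_\alpha=x\sum_i\alpha_ir^{\alpha_i}+\lim_{l\to\infty}\big(aS_l(x)-S_l(ax)\big).$$

The limit is finite and depends on $\alpha$ only through $a$.

Write an integer multiple of the minimal polynomial of $r$ as $Q(t)=\sum_it^{\alpha_i}-\sum_it^{\alpha'_i}$, and take $m$ at least as large as the length of either list. Since $Q(r)=0$, we get $\mathbb E(H_\alpha-H_{\alpha'})=xrQ'(r)$. The root $r$ is simple, so $f:=m(H_\alpha-H_{\alpha'})/(rQ'(r))$ is well defined and has mean $\lambda$ for all $\lambda$. Comparing power series coefficients, as in [3], gives $\mathbb E_nf=n$.

*Proof of necessity.* Let $r$ be transcendental and let $f$ be unbiased. A state $\boldsymbol k$ with $j$ nonzero registers has probability $j!\,((b-1)/m)^j\,r^{k_1+\dots+k_m}$ after $j$ insertions. Integrability for $n\le m$ therefore implies

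$$\sum_{\boldsymbol k}|f(\boldsymbol k)|\,r^{k_1+\dots+k_m}<\infty.\tag{12}$$

Under (12), $f$ is integrable in the Poisson model. It thus suffices to show that no function satisfying (12) has Poisson mean $cx$ for all $x>0$ with $c\ne0$. Suppose that $f$ is such a function with the least possible $m$. Then $m\ge1$, and by averaging we may take $f$ symmetric.

Let $\chi_0$ be the indicator of $(1,\infty)$, and let $\chi_k$ be that of $(r^k,r^{k-1}]$ for $k\ge1$. Then $P(K=k)=x\int\chi_k(t)e^{-xt}dt$. The series of convolutions

$$h:=\sum_{\boldsymbol k}f(\boldsymbol k)\,\chi_{k_1}*\dots*\chi_{k_m}$$

converges in $L^1(e^{-xt}dt)$ and has Laplace transform $cx^{1-m}$. For $m=1$ this is impossible, since the transform must vanish as $x\to\infty$. For $m\ge2$ it gives $h(t)=ct^{m-2}/(m-2)!$, so the distributional derivative $h^{(m)}$ vanishes on $(0,\infty)$. On the other hand, with $a(\boldsymbol k):=\sum_ir^{k_i}$,

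$$h^{(m)}=\sum_{\boldsymbol k}f(\boldsymbol k)\sum_{\boldsymbol e\in\{0,1\}^m,\ \boldsymbol e\le\boldsymbol k}(-1)^{|\boldsymbol e|}\,\delta_{a(\boldsymbol k-\boldsymbol e)}.$$

By transcendence, $a(\boldsymbol k)$ determines $\boldsymbol k$ up to order. Each value $a(\boldsymbol k)$ is also isolated, because every accumulation point of these values is a sum of fewer than $m$ powers of $r$. Testing against a narrow bump function at $a(\boldsymbol k)$ and using symmetry, we obtain

$$\sum_{\boldsymbol e\in\{0,1\}^m}(-1)^{|\boldsymbol e|}f(\boldsymbol k+\boldsymbol e)=0\qquad\text{for all }\boldsymbol k.$$

Summation over a box gives $\sum_S(-1)^{|S|}f(\boldsymbol k^S)=0$, where $S$ runs over all sets of coordinates and $\boldsymbol k^S$ is $\boldsymbol k$ with the coordinates in $S$ set to zero. Thus $f$ is a finite sum of functions that satisfy (12) and each depend on at most $m-1$ registers. The registers are independent and identically distributed, so each function can be moved to the first $m-1$ registers without changing its mean. This contradicts the minimality of $m$. ∎

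The argument for $m=1$ applies to every base. Together with (6), it shows that base 2 needs exactly two registers.

## 6 Future work

We have not evaluated the constants in Theorems 2 and 3, and we report no simulations. How the variance of $\hat n$ compares with that of the maximum likelihood estimator for small $m$ therefore remains open.

For $q=\infty$, inclusion–exclusion applied to $\hat n$ gives exactly unbiased estimates of intersections and relative complements. It does not use all the information exploited by the joint likelihood method of [3]. It would be interesting to extend the pairing argument to an efficient joint estimator, and to sketches with richer registers such as UltraLogLog [5].

## 7 Conclusion

The approximate unbiasedness of the estimators in [3] can be replaced by an exact identity, without changing the sketch or giving up mergeability. The resulting estimator is monotone, needs no iteration, and is asymptotically efficient from a single element up to the number of hash values. Exact unbiasedness depends on the arithmetic of the base and is impossible if the base is transcendental.

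## A Analysis of $I(x)$ and $W_k(z)$

Let $D_k:=\omega_0+\dots+\omega_k$ and $\bar D_k:=I-D_k$. For $k<q$,

$$D_k=\frac{4^{-k}z_k}{2(1-\sqrt{z_k})}+\sum_{l=1}^k\frac{4^{-l}z_l^2}{1-z_l}.\tag{13}$$

This follows by induction. With $y=\sqrt{z_k}$, the induction step is the identity

$$\frac{2y^4}{1-y^2}+\frac{y^2(1+2y)}{2(1+y)}=\frac{y^2}{2(1-y)}+\frac{y^4}{1-y^2}.$$

Adding $\omega_q$ to $D_{q-1}$, or letting $k\to\infty$, gives

$$I=\sum_{l=1}^q\frac{4^{-l}}{e^{2u_l}-e^{u_l}}+\frac{4^{-q}}{e^{u_q}-1}.\tag{14}$$

*Proof of Lemma 1.* Put $\tau_l:=4^{-l}/(u_l+u_l^2/2)$. Then

$$\tau_{l-1}-\tau_l=\frac{4^{-l}}{u_l+\frac32u_l^2+\frac12u_l^3}.$$

This is at least the $l$-th summand in (14), and $\tau_q$ is at least the last term. Hence $I\le\tau_0=1/(x+x^2/2)$, which means $v\ge\frac12$.

For $x\le1$ we have $I\ge\omega_0\ge1/(ex)$. For $1\le x\le2^{q+1}$ some level has $1\le u_l\le2$, and then $I\ge\omega_l\gtrsim x^{-2}$. Finally, for $x\le1$, expanding (14) gives

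$$I=\sum_{l=1}^q4^{-l}\Big(\frac1{u_l}-\frac32\Big)+4^{-q}\Big(\frac1{u_q}-\frac12\Big)+O(x)=\frac1x-\frac12+O(x).$$

Thus $v=\frac12+O(x)$ for $x\le1$, and the bound $v\lesssim1$ follows in both ranges. ∎

*Proof of Lemma 2.* Only $0\le k<q$ needs attention.

**Monotonicity in $z$.** By (3), $g_l$ is nonincreasing in $x$, while $g_{l+1}/z_{l+1}$ increases to infinity. Hence $\omega_{l+1}/\omega_l=g_{l+1}/(4z_{l+1}g_l)$ increases to infinity, and so does $\bar D_k/D_k$. As $x\to0$ we have $\bar D_k/D_k\to0$. Thus $W_k$ is continuous and nondecreasing on $[0,1]$.

**Monotonicity in $k$.** Fix $z$, and evaluate the quantities of index $k$ at $x=-2^k\log z$. By (13),

$$4^kD_k=\frac z{2(1-\sqrt z)}+\sum_{j=0}^{k-1}\frac{4^jz^{2^{j+1}}}{1-z^{2^j}},$$

which increases with $k$. The quantity $4^k\bar D_k$ does not depend on $k$ if $q=\infty$. For finite $q$, put $y:=z^{2^{k-q-1}}$. Passing from $k-1$ to $k$ then lowers $4^k\bar D_k$ by

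$$4^{k-q}\Big(\frac{y^2(1+2y)}{2(1+y)}+\frac y4-y^2\Big)=4^{k-q}\,\frac{y(1-y)}{4(1+y)}\ge0.$$

Hence $W_{k-1}(z)\le W_k(z)$.

**Derivative.** Let $x\le2^{q+1}$, $u=u_k$, and $z=z_k$. All $\omega_l$ decrease in $x$, so

$$0\le W_k'(z)\le\frac{2^k}z\cdot\frac{|\partial_xD_k|\,\bar D_k}{I^2},\qquad|\partial_xD_k|\lesssim\frac{z_0}{x^2}+\sum_{l=0}^k8^{-l}z_l,$$

where the second bound follows from (3).

If $u\ge1$, then $x\ge1$ and $|\partial_xD_k|\lesssim8^{-k}z$. With $\bar D_k\le I$ and Lemma 1 we get $W_k'(z)\lesssim u^2$. In the same way, $D_k\lesssim4^{-k}z$ gives $W_k(z)\lesssim u^2z$.

If $u<1$, we use $\bar D_k\le4^{-k}$ and $|\partial_xD_k|\lesssim1/(x^2(1+x))$. For $x\ge1$ the latter holds because $\sum_lu_l^3e^{-u_l}\lesssim1$. Lemma 1 then gives $W_k'(z)\lesssim2^{-k}(1+x)=u+2^{-k}$. In both cases $W_k'(z)\lesssim\kappa_k$.

**Increments.** Now let $x\le2^q$. Suppose first that $t\ge z/2$. Every point $e^{-u'}$ between $t$ and $z$ has $u'\le u+\log2$, hence $2^ku'\le2^{q+1}$, so the derivative bound applies there. If $u\ge1$, it is $O(u^2)$. If $u<1$, then $u'\le u+2e|t-z|$ and it is $O(\kappa_k+|t-z|)$. The claim follows by integration.

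If $t<z/2$, the increment is at most $W_k(z)$. This is $\lesssim u^2|t-z|$ for $u\ge1$, and it is at most $1\lesssim|t-z|^2$ for $u<1$. ∎

## B Error caused by linearization

We prove Lemma 4, writing $n$ for $\lambda$ in the Poisson model. We have $\hat n-L=\sum_kR_k(Z_k)$ with $R_k(j):=F_k(j)-2^k\psi_k(m-j)$. Fix a level and drop its index where possible. Then

$$R(j-1)-R(j)=\frac{\Delta(j)}{\theta j},\qquad\Delta(j):=\beta(j)-\frac{\psi j}m.$$

By the Efron–Stein inequality [19, Theorem 3.1], the variance of $R(Z)$ is at most $n$ times the mean squared change caused by adding one element to $n-1$ elements. The Poincaré inequality for Poisson processes [20, Theorem 18.7] gives the same bound when one element is added to the Poisson sample. Since $Z$ drops with probability $\theta Z$ and $u=n\theta$, both give

$$\operatorname{Var}R(Z)\le\frac{x^2m^2}u\,\mathbb E\Big[\frac{\Delta(Z)^2}Z;\,Z>0\Big].\tag{15}$$

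Here and below, $\mathbb E$ and $P$ refer to $n-1$ elements or to the Poisson sample, respectively.

In both models $\zeta:=P(K_1\le k)$ satisfies $ze^{-u\theta}\le\zeta\le ze^\theta$ and $1-\zeta\le u$. Hence, at every level,

$$\zeta\le2z,\qquad|\zeta-z|\lesssim\theta\le\min(u,1/m).\tag{16}$$

Since $\psi z=W_k(z)-W_{k-1}(z^2)$, on the event $Z>0$ we have $\Delta(Z)=\mathbb E[\Theta\mid Z]$, where

$$\Theta:=\big(W_k(X)-W_k(z)\big)-\big(W_{k-1}(Y)-W_{k-1}(z^2)\big)-\psi\,(Z/m-z).$$

Thus $\Delta(Z)^2\le\mathbb E[\Theta^2\mid Z]$ there. Put $\varepsilon:=|X-z|+|Y-z^2|+|Z/m-z|$. Lemma 2, (11), and $\kappa_{k-1}\le4\kappa_k$ give

$$|\Theta|\lesssim\kappa\varepsilon+|X-z|^2+|Y-z^2|^2.\tag{17}$$

All terms involving $Y$ or $U'$ are omitted if $k=0$.

**Levels with $u\le1$.** We first show that, at every level,

$$\mathbb E(X-z)^4\lesssim u^2/m^2.\tag{18}$$

The count $M:=d-U$ has mean at most $mu$. If $mu\ge1$, then (18) follows from (2), because $m|X-z|\lesssim1+|M-\mathbb EM|$ by (16). If $mu<1$, we use $1-X=(M-1)_+/(d-1)$. The last bound in (2) gives $\mathbb E(M-1)_+^4\lesssim(mu)^2$, and $(1-z)^4\le u^4\le u^2/m^2$. This proves (18).

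By Lemma 3, the same bound holds for $\mathbb E(Y-z^2)^4$. Moreover, $\mathbb E(Z/m-z)^2\lesssim u/m$ by (16) and by (2) applied to $m-Z$. Hence (17) gives

$$\mathbb E\Theta^2\lesssim\kappa^2u/m+u^2/m^2.$$

Now let $u\le1$, so that $z\ge1/e$ and $|\Delta|\lesssim1$. The event $Z<m/16$ forces $X<1/4$, so by (18) it has probability $O(u^2/m^2)$. Splitting (15) according to this event yields

$$\operatorname{Var}R(Z)\lesssim\frac{x^2m^2}u\Big(\frac{\mathbb E\Theta^2}m+\frac{u^2}{m^2}\Big)\lesssim x^2(\kappa^2+u)\lesssim x^2(u+4^{-k}).\tag{19}$$

**Levels with $u>1$.** Here $|\Theta|\lesssim u^2\varepsilon$. Let $\mu:=\mathbb EZ$. By (16) and Lemma 3,

$$m\varepsilon\lesssim1+|U-\mathbb EU|+|U'-\mathbb EU'|+|Z-\mu|.$$

All three counts have mean at most $\mu$. Therefore (2) gives $\mathbb E\varepsilon^4\lesssim(1+\mu)^2/m^4$, and its lower tail bound gives $\mathbb E[Z^{-2};Z>0]\lesssim(1+\mu)^{-2}$. By the Cauchy–Schwarz inequality, $\mathbb E[\varepsilon^2/Z;Z>0]\lesssim m^{-2}$. The same expectation is also at most $9P(Z>0)\le18me^{-u}$. Hence

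$$\operatorname{Var}R(Z)\lesssim x^2u^3\min(1,m^3e^{-u}).\tag{20}$$

**Summation.** The $u_k$ form a geometric sequence. The square roots of the bounds (19) therefore add up to $O(x)$. Those of (20) add up to $O(x\log^{3/2}m)$ over the levels with $u\le6\log m$, and to $O(x)$ over the remaining levels. Minkowski's inequality completes the proof. ∎

## C Variance of the linear statistic

We prove Lemma 5. Let $\zeta_k:=(1-\theta_k)^n$ and $c_k:=2^k\psi_k$, so that $\operatorname{Var}_nL=\sum_{k,l}c_kc_l\operatorname{Cov}_n(Z_k,Z_l)$. For $k\le l$,

$$\operatorname{Cov}_n(Z_k,Z_l)=m\zeta_k(1-\zeta_l)-m(m-1)\big(\zeta_k\zeta_l-(1-\theta_k-\theta_l)^n\big).\tag{21}$$

We have $0\le z_k-\zeta_k\le z_ku_k\theta_k$ and $1-\zeta_l\le u_l$. By the mean value theorem, the last factor in (21) equals $n\theta_k\theta_l\xi^{n-1}$ for some $\xi$ between $1-\theta_k-\theta_l$ and $(1-\theta_k)(1-\theta_l)$. For such $\xi$ we have $\xi^{n-1}=z_kz_l(1+O((1+u_k)/m))$. Consequently,

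$$\operatorname{Cov}_n(Z_k,Z_l)=mz_k(1-z_l)-n2^{-k-l}z_kz_l+\eta_{kl},\qquad|\eta_{kl}|\lesssim x2^{-k-l}z_k(1+u_k).$$

The first term is the covariance in the Poisson model, so it contributes $m/I$ to $\operatorname{Var}_nL$. The second contributes $-n(\sum_k\omega_k/I)^2=-n$. Together they give

$$\frac{n^2}mv(x)=\frac{n(n-1)}mv(x)+xv(x).$$

It remains to show that the terms $\eta_{kl}$ contribute $-xv(x)+O(x^2)$.

If $x\ge1$, then $c_k\lesssim x^22^{-k}$ by (11). The contribution is $O(x\sum_ku_k^4(1+u_k)z_k)=O(x)$. Since $v\lesssim1$ and $x\le x^2$, this suffices.

If $x<1$, then $c_k\lesssim x2^{-k}$ for $k\ge1$, so all terms other than $\eta_{00}$ contribute $O(x^2)$. Moreover, $c_0=e^x(1-\bar D_0/I)=1+O(x)$. Using $1/m\le x$, we find for $k=l=0$

$$\zeta_0-z_0=-\frac x{2m}\big(1+O(x)\big),\qquad\Big(1-\frac1m\Big)\xi^{n-1}=z_0^2\Big(1+\frac1m+O\Big(\frac xm\Big)\Big).$$

Inserting these into (21) gives

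$$\eta_{00}=m(\zeta_0-z_0)(1-\zeta_0-z_0)-x+O(x^2)=-\frac x2+O(x^2).$$

By Lemma 1, this equals $-xv(x)+O(x^2)$. ∎
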